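# A Short Proof of the Global Convergence of a Modified Multiplicative Update for Strictly Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Katayama and Takahashi showed that the multiplicative update of Sha *et al.*, truncated from below at a constant $\epsilon>0$, converges from every feasible starting point to the minimizer of a strictly convex quadratic function on $[\epsilon,\infty)^n$. Their proof rests on a logarithmic auxiliary function and Zangwill's global convergence theorem. In this paper, we prove the same theorem from two elementary facts: 1) a convex quadratic polynomial is nonnegative beyond its larger root, and 2) $2|xy|\le tx^2+y^2/t$ for $t>0$. The proof needs no auxiliary function, no general convergence theorem and no subsequences. A few more lines give a linear rate, with constants depending on the problem, $\epsilon$ and the starting point.

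## 1. Introduction

Multiplicative updates are popular in optimization with nonnegative variables because they preserve signs and need no step size. The best known examples are the updates of Lee and Seung [1] for Nonnegative Matrix Factorization (NMF). Sha *et al.* [2] developed such an update for convex quadratic programming (QP) problems whose coefficients may have either sign.

Katayama and Takahashi [3] observed that this update can be discontinuous on the boundary of the nonnegative orthant. They therefore kept all variables at or above a constant $\epsilon>0$, as Gillis and Glineur [4] had done for NMF, and proved global convergence for positive definite problems by Zangwill's theorem [5]. General results on majorization-minimization [6, 7] can now take the place of Zangwill's theorem. However, each of these routes first requires an auxiliary function that lies above the objective function and is minimized by the update.

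In this paper, we give a self-contained proof under the same assumptions as [3], without an auxiliary function. We write the update as a projected gradient step with a diagonal scaling matrix $\mathbf D$, and show by one chain of inequalities that $2\mathbf D$ dominates the matrix of the problem. This is the classical condition for projected Jacobi-type iterations (see Mangasarian [8]), and we derive convergence from it directly. We also obtain a linear rate and recover the finite termination result of [3].

## 2. Multiplicative Update Modified by Katayama and Takahashi

Let $\mathbf A=[A_{ij}]\in\mathbb R^{n\times n}$ be positive definite, let $\mathbf b\in\mathbb R^n$, and let $\epsilon>0$. The problem to be solved is

$$
\begin{array}{ll}\text{minimize} & F(\mathbf v)=\frac12\mathbf v^{\mathrm T}\mathbf A\mathbf v+\mathbf b^{\mathrm T}\mathbf v\\ \text{subject to} & \mathbf v\in[\epsilon,\infty)^n .\end{array}\tag{1}
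$$

Positive definiteness includes symmetry, as it does in [3], where the gradient of $F$ is $\mathbf A\mathbf v+\mathbf b$. We write $\lambda>0$ for the smallest eigenvalue of $\mathbf A$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The function $F$ is strictly convex and tends to infinity as $\|\mathbf v\|\to\infty$, so (1) has a unique optimal solution $\mathbf v^*$.

Put $A^+_{ij}=\max(A_{ij},0)$ and $A^-_{ij}=\max(-A_{ij},0)$, so that $\mathbf A=\mathbf A^+-\mathbf A^-$. With $a_i^k=(\mathbf A^+\mathbf v^k)_i$ and $c_i^k=(\mathbf A^-\mathbf v^k)_i$, the modified update is

$$
v_i^{k+1}=\max\left(\epsilon,\ \frac{-b_i+\sqrt{b_i^2+4a_i^kc_i^k}}{2a_i^k}\,v_i^k\right).\tag{2}
$$

If $\mathbf v^k$ is feasible, then $a_i^k\ge A_{ii}v_i^k>0$ and $c_i^k\ge0$. Hence $\mathbf v^{k+1}$ is well defined and feasible. The main result of [3] is the following.

**Theorem 1 ([3, Theorem 2])** Let $\mathbf A$ be positive definite, $\epsilon>0$ and $\mathbf v^0\in[\epsilon,\infty)^n$. Then the sequence defined by (2) has a convergent subsequence, and every such subsequence has the limit $\mathbf v^*$.

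The proof in [3] uses the function

$$
G(\mathbf u,\mathbf v)=\frac12\sum_i\frac{(\mathbf A^+\mathbf v)_i}{v_i}u_i^2-\frac12\sum_{i,j}A^-_{ij}v_iv_j\left(1+\log\frac{u_iu_j}{v_iv_j}\right)+\mathbf b^{\mathrm T}\mathbf u
$$

and quotes the inequality $F(\mathbf u)\le G(\mathbf u,\mathbf v)$ from [2]. Five lemmas, on continuity, strict descent, fixed points and compactness, then verify the hypotheses of Zangwill's theorem. We use none of these results.

## 3. Global Convergence and Finite Termination

We prove Theorem 1 in the following form.

**Theorem 2** Let $\mathbf A$ be positive definite, $\mathbf b\in\mathbb R^n$, $\epsilon>0$ and $\mathbf v^0\in[\epsilon,\infty)^n$. The sequence defined by (2) has the following properties.

(a) $\mathbf v^k\to\mathbf v^*$ as $k\to\infty$.

(b) There are $C>0$ and $q\in(0,1)$, depending on $\mathbf A$, $\mathbf b$, $\epsilon$ and $\mathbf v^0$, such that $\|\mathbf v^k-\mathbf v^*\|\le Cq^k$ for all $k$.

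Part (a) contains Theorem 1, and part (b) is a by-product of its proof. Both are proved in Section 4.

The algorithm of [3] repeats (2) until the new iterate $\mathbf v$ satisfies

$$
(\mathbf A\mathbf v+\mathbf b)_i\ge-\delta_1,\qquad |(\mathbf A\mathbf v+\mathbf b)_i(v_i-\epsilon)|<\delta_2,\qquad i=1,2,\ldots,n.\tag{3}
$$

Its termination follows from part (a) as in [3].

**Theorem 3 ([3, Theorem 3])** Under the assumptions of Theorem 2, for any $\delta_1,\delta_2>0$, the iterate $\mathbf v^k$ satisfies (3) for all sufficiently large $k$.

*Proof:* Optimality of $\mathbf v^*$ gives $(\mathbf A\mathbf v^*+\mathbf b)_i\ge0$, with equality if $v_i^*>\epsilon$. By continuity, (3) holds in a neighborhood of $\mathbf v^*$, and Theorem 2(a) applies. □

## 4. Proof of Theorem 2

Consider one iteration, and write $\mathbf v=\mathbf v^k$, $\mathbf w=\mathbf v^{k+1}$, $a_i=a_i^k$ and $c_i=c_i^k$. Define

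$$
\mathbf d=\mathbf w-\mathbf v,\qquad \mathbf D=\operatorname{diag}\left(\frac{a_i}{v_i}+\frac{c_i}{w_i}\right).
$$

We write $\mathbf d^k$ and $\mathbf D^k$ when the iteration number matters. The first lemma expresses that (2) is a projected gradient step scaled by $\mathbf D$.

**Lemma 1** For every $\mathbf x\in[\epsilon,\infty)^n$, we have $(\mathbf w-\mathbf x)^{\mathrm T}(\mathbf A\mathbf v+\mathbf b+\mathbf D\mathbf d)\le0$.

*Proof:* Fix $i$, and put $r=w_i/v_i>0$ and $p(t)=a_it^2+b_it-c_i$. Then

$$
(\mathbf A\mathbf v+\mathbf b+\mathbf D\mathbf d)_i=a_i-c_i+b_i+a_i(r-1)+c_i\left(1-\frac1r\right)=\frac{p(r)}{r}.
$$

The fraction in (2) is the larger root of $p$. If $w_i>\epsilon$, then $r$ equals this root, so $p(r)=0$. If $w_i=\epsilon$, then $r$ is at least this root, so $p(r)\ge0$, while $w_i-x_i\le0$. Thus every term of the inner product is nonpositive. □

**Lemma 2** $\mathbf d^{\mathrm T}(2\mathbf D-\mathbf A)\mathbf d\ge\lambda\|\mathbf d\|^2$.

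*Proof:* Positive definiteness, applied to the vector with entries $|d_i|$, gives $\lambda\|\mathbf d\|^2\le\sum_{i,j}A_{ij}|d_id_j|$. Since $0\le d_id_j+|d_id_j|\le2|d_id_j|\le\frac{v_j}{v_i}d_i^2+\frac{v_i}{v_j}d_j^2$, we obtain

$$
\begin{aligned}
\mathbf d^{\mathrm T}\mathbf A\mathbf d+\lambda\|\mathbf d\|^2&\le\sum_{i,j}A_{ij}\bigl(d_id_j+|d_id_j|\bigr)\\
&\le\sum_{i,j}A^+_{ij}\left(\frac{v_j}{v_i}d_i^2+\frac{v_i}{v_j}d_j^2\right)=2\sum_i\frac{a_i}{v_i}d_i^2\le2\,\mathbf d^{\mathrm T}\mathbf D\mathbf d.\qquad\square
\end{aligned}
$$

*Proof of Theorem 2(a):* Expand $F(\mathbf x)$ about $\mathbf w$, and note that $\mathbf A\mathbf w+\mathbf b=(\mathbf A\mathbf v+\mathbf b+\mathbf D\mathbf d)+(\mathbf A-\mathbf D)\mathbf d$. By Lemma 1, every feasible $\mathbf x$ satisfies

$$
\begin{aligned}
F(\mathbf w)-F(\mathbf x)+\tfrac12(\mathbf w-\mathbf x)^{\mathrm T}\mathbf A(\mathbf w-\mathbf x)&=(\mathbf w-\mathbf x)^{\mathrm T}(\mathbf A\mathbf w+\mathbf b)\\
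&\le(\mathbf w-\mathbf x)^{\mathrm T}(\mathbf A-\mathbf D)\mathbf d.
\end{aligned}\tag{4}
$$

First take $\mathbf x=\mathbf v$ in (4). Together with Lemma 2, this gives

$$
F(\mathbf v^k)-F(\mathbf v^{k+1})\ge\frac\lambda2\|\mathbf d^k\|^2.\tag{5}
$$

So $F(\mathbf v^k)$ is nonincreasing. It is bounded below by $F(\mathbf v^*)$, and hence $\mathbf d^k\to\mathbf 0$. The iterates are bounded because $F(\mathbf v^k)\le F(\mathbf v^0)$, and the denominators in $\mathbf D^k$ are at least $\epsilon$. Thus there is $L>0$ such that $\|\mathbf A-\mathbf D^k\|\le L$ for all $k$.

Now take $\mathbf x=\mathbf v^*$ in (4). As $F(\mathbf w)\ge F(\mathbf v^*)$, we get $\frac\lambda2\|\mathbf w-\mathbf v^*\|^2\le L\|\mathbf w-\mathbf v^*\|\,\|\mathbf d\|$. Therefore

$$
\|\mathbf v^{k+1}-\mathbf v^*\|\le\frac{2L}{\lambda}\|\mathbf d^k\|\to0.\tag{6}
$$

This proves part (a), and with it Theorem 1. □

*Proof of Theorem 2(b):* Put $\Delta_k=F(\mathbf v^k)-F(\mathbf v^*)$ and $t=\|\mathbf v^{k+1}-\mathbf v^*\|$. Using (4) with $\mathbf x=\mathbf v^*$, completing the square in $t$, and applying (5), we have

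$$
\Delta_{k+1}\le L\|\mathbf d^k\|t-\frac\lambda2t^2\le\frac{L^2}{2\lambda}\|\mathbf d^k\|^2\le\frac{L^2}{\lambda^2}(\Delta_k-\Delta_{k+1}).
$$

Hence $\Delta_{k+1}\le q^2\Delta_k$ with $q=L/\sqrt{L^2+\lambda^2}<1$. By (5), $\|\mathbf d^k\|\le\sqrt{2\Delta_k/\lambda}\le q^k\sqrt{2\Delta_0/\lambda}$, and (6) gives the claim. □

## 5. Comparison with Earlier Proofs

The simplest earlier route to Theorem 1 that we know of combines the function $G$ with the argument of Razaviyayn *et al.* [6, Theorem 1]. Written out in full, it has four parts.

1. Construct $G$ and prove $F\le G$, using a quadratic inequality for $\mathbf A^+$ and a logarithmic inequality for $\mathbf A^-$.
2. Differentiate $G(\cdot,\mathbf v)$, check its convexity, and show that (2) minimizes it.
3. Check that $G$ is continuous and that $G(\cdot,\mathbf v)$ agrees with $F$ to first order at $\mathbf v$.
4. Bound the iterates, extract a convergent subsequence, pass to the limit in the minimization property, and deduce that the limit is stationary and hence optimal.

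In Section 4, only the quadratic inequality remains of the first part, and only the sign of $p$ remains of the second. (The vector $\mathbf A\mathbf v+\mathbf b+\mathbf D\mathbf d$ equals the gradient of $G(\cdot,\mathbf v)$ at $\mathbf w$, but this fact is not needed.) The third part disappears. The limiting argument of the fourth is replaced by a second substitution in (4).

Several ingredients come from earlier work. The reading of a multiplicative update as a rescaled gradient step appears in Lee and Seung [1]. So does the diagonal bound for an entrywise nonnegative matrix, which Sha *et al.* [2] applied to $\mathbf A^+$. Descent under positive definiteness of $2\mathbf D-\mathbf A$ belongs to the theory of iterative methods for symmetric linear complementarity problems [8]. The pairing of a descent estimate like (5) with an error bound like (6) follows Luo and Tseng [9]. General linear rates for majorization-minimization with a strongly convex objective are also known [7, Proposition 2.2].

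The step we have not found in the literature is that Lemmas 1 and 2 place the update (2) in this classical setting. Its key is to apply positive definiteness to the absolute values of $\mathbf d$, after which the negative entries of $\mathbf A$ can be discarded. The closest analysis is that of Xiao and Chen [10], who treat a different multiplicative update whose scaling matrix itself dominates $\mathbf A$.

Such domination fails for our $\mathbf D$. For example, take

$$
\mathbf A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad\mathbf b=\begin{bmatrix}-31/4\\1\end{bmatrix},\qquad\mathbf v=\begin{bmatrix}1\\1\end{bmatrix},\qquad\epsilon=\frac14 .
$$

Then $\mathbf w=[4,\,1/2]^{\mathrm T}$, $\mathbf D=\operatorname{diag}(9/4,\,4)$ and $\mathbf d^{\mathrm T}(\mathbf D-\mathbf A)\mathbf d=-1/4$. The quadratic model defined by $\mathbf D$ is therefore not an auxiliary function, and the factor 2 in Lemma 2 cannot be dropped.

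## 6. Conclusion

We have reproved the global convergence theorem of Katayama and Takahashi for every positive definite $\mathbf A$, every $\mathbf b$, every $\epsilon>0$ and every feasible starting point. The proof consists of two short lemmas and one inequality used twice, and it also yields a linear rate. It relies on $\lambda>0$ and $\epsilon>0$, so it makes no claim about singular matrices or about the untruncated update of Sha *et al.*

## References

[1] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," *Advances in Neural Information Processing Systems*, vol. 13, pp. 556–562, 2001.

[2] F. Sha, Y. Lin, L. K. Saul and D. D. Lee, "Multiplicative updates for nonnegative quadratic programming," *Neural Computation*, vol. 19, pp. 2004–2031, 2007.

[3] J. Katayama and N. Takahashi, "A modified multiplicative update algorithm for convex quadratic programming problems with nonnegativity constraints," *Proc. NOLTA2012*, IEICE Proceeding Series, vol. 1, pp. 431–434, 2012.

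[4] N. Gillis and F. Glineur, "Nonnegative factorization and the maximum edge biclique problem," arXiv:0810.4225, 2008.

[5] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, 1969.

[6] M. Razaviyayn, M. Hong and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM Journal on Optimization*, vol. 23, pp. 1126–1153, 2013. arXiv:1209.2385.

[7] J. Mairal, "Optimization with first-order surrogate functions," *Proc. 30th International Conference on Machine Learning*, 2013. arXiv:1305.3120.

[8] O. L. Mangasarian, "Solution of symmetric linear complementarity problems by iterative methods," *Journal of Optimization Theory and Applications*, vol. 22, pp. 465–485, 1977.

[9] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," *Annals of Operations Research*, vol. 46, pp. 157–178, 1993.

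[10] X. Xiao and D. Chen, "Multiplicative iteration for nonnegative quadratic programming," arXiv:1406.1008, 2014.
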